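\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry,times,natbib}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{Convergence of Actor-Critic for Dynamic Risk\\ without Time-Scale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The surrogate softmax policy gradient of Luo and Delage (2026) is known to optimize dynamic coherent risk when its learning rate is small and the exact value function is supplied at every step. We remove both conditions. In tabular problems with persistent exploration, we prove almost sure convergence to the optimal value for the complete model-free actor-critic loop, including its replay buffer and target parameters. No relation between the actor and critic learning rates is needed. One sample per iteration suffices for expectile, conditional value-at-risk (CVaR), and finite mixtures of optimized certainty equivalents. Batches that grow arbitrarily slowly suffice for every law-invariant coherent risk measure. With a constant actor rate and unique optimal actions, the optimality gap is $O(1/t)$. For CVaR we use a new, centered quantile update. The original update also converges when the discount factor is below the risk level, but above this threshold it can diverge on every sample path and drive the actor to the worst action.
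\end{abstract}

\section{Introduction}
Dynamic risk applies a risk measure at every stage of a Markov decision process (MDP), which preserves dynamic programming~\citep{ruszczynski2010}. Its exact policy gradient is awkward to sample, because it is an expectation under perturbed transitions. \cite{luo2026} avoid the perturbation with a surrogate gradient. Their main result (Theorem~3.3 there) is that a softmax policy following this surrogate reaches the optimal value, provided that the learning rate is at most $(1-\gamma)/5$ and each policy is evaluated exactly. They analyze their expectile and CVaR critics separately, with the policy held fixed.

These results do not cover the resulting actor-critic algorithm, for two reasons. 1) The actor moves after every critic step. It therefore follows a noisy, lagging estimate, and the monotone improvement on which the proof rests is lost. 2) The CVaR critic depends on a learned quantile. Its guarantee requires the quantile to run on a faster time scale, and it assumes that the iterates stay bounded. \cite{luo2026} name the resulting three time scales, and the restriction of the critics to two risk measures, as the limitations of their method.

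We prove the conclusion of their theorem for the complete tabular loop. First, we give critics for a broad class of risk measures. For CVaR, the new ingredient is to learn the quantile of the temporal-difference (TD) error instead of the quantile of the backup value. Next, we show that these critics become asymptotically monotone however fast or slow the actor is, and we deduce almost sure optimality and a rate (Theorem~\ref{thm:main}). Finally, we show that the original CVaR critic has a stability threshold at $\gamma=\alpha$, so some change to it is necessary (Proposition~\ref{prop:threshold}). We know of no earlier global convergence proof for a single-loop, model-free softmax actor-critic under dynamic expectile or CVaR.

\section{Preliminary}
\subsection{Risk Measures}
Random variables carry a tilde, and $(x)_+=\max(x,0)$, $(x)_-=\min(x,0)$. In this paper a \textit{risk measure} is a real function $\rho$ of bounded random returns on a standard atomless probability space. It depends only on the law, is monotone, and satisfies $\rho(\tilde x+c)=\rho(\tilde x)+c$ and $\rho(0)=0$. It is \textit{coherent} if it is also concave and positively homogeneous.

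We use two families. For a strictly increasing Lipschitz $u$ with $u(0)=0$, the \textit{shortfall risk} is the root $m$ of $\E[u(\tilde x-m)]=0$. The $\alpha$-expectile is the case $u(x)=2(1-\alpha)(x)_-+2\alpha(x)_+$. For a concave, nondecreasing, Lipschitz $\varphi$ with $\varphi(0)=0$ and $\varphi(x)\le x$, the \textit{optimized certainty equivalent} (OCE) is~\citep{bental2007}
\[
\mathrm{OCE}_\varphi[\tilde x]:=\max_{z\in\mathbb R}\; z+\E[\varphi(\tilde x-z)].
\]
For $\alpha\in(0,1)$, the choice $\varphi(x)=(x)_-/\alpha$ gives $\CVaR_\alpha$, and the maximizers are the $\alpha$-quantiles~\citep{rockafellar2000}. Finite convex combinations of OCEs include mean-CVaR and spectral risk measures with a step spectrum.

\subsection{Dynamic Risk in RL}
The MDP has finite state and action spaces $\cS,\cA$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. At a pair $i=(s,a)$, the reward and next state $(\tilde r,\tilde s')$ have an arbitrary law $P_i$ on $[0,1]\times\cS$. Densities and unique quantiles are not required. Write $\|\cdot\|$ for the sup-norm and define
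\[
(\cR V)(i):=\rho\big(\tilde r+\gamma V(\tilde s')\big),\qquad (\pi Q)(s):=\sum_a\pi(a|s)Q(s,a).
\]
As in \cite{luo2026}, the value functions solve $V^\pi=\pi\cR V^\pi$ and $V^*(s)=\max_a(\cR V^*)(s,a)$, with $Q^\pi=\cR V^\pi$ and $Q^*=\cR V^*$. Since $\cR$ is a monotone $\gamma$-contraction, they are unique, take values in $[0,H]$, and satisfy
\begin{equation}\label{eq:basic}
\|V^\pi-V\|\le H\|\pi\cR V-V\|\ \text{ for all }V,\qquad\quad \pi'Q^\pi\ge V^\pi\ \Longrightarrow\ V^{\pi'}\ge V^\pi .
\end{equation}

\section{Method}
The algorithm stores a softmax policy $\pi_t=\pi_{\theta_t}$, a critic $Q_t$, and target copies $\bar\theta_t,\bar Q_t$. Initial values are arbitrary and deterministic. Put $V_t=\pi_tQ_t$ and $\bar V_t=\pi_{\bar\theta_t}\bar Q_t$.

Iteration $t$ starts by adding transitions to a replay buffer. The behavior may depend on the whole history. We only require that a transition collected at $i$ has law $P_i$ given the past. Let $\cF_t$ be the history up to this point. A batch of deterministic size $N_t\ge1$ is then drawn in two stages: select $N_t$ pairs that occur in the buffer, with repetition allowed, and for each selection independently draw one stored transition of that pair uniformly. Let $f_t(i)$ be the fraction of the batch at $i$, and put
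\[
p_t(i):=\E[f_t(i)|\cF_t],\qquad d_t(s):=\sum_af_t(s,a).
\]
For ordinary uniform replay, $p_t(i)$ is the frequency of $i$ in the buffer.

\subsection{The Surrogate Gradient with a Learned Critic}
After the critic has been updated to $Q_{t+1}$, the actor takes the surrogate gradient step
\begin{equation}\label{eq:actor}
\theta_{t+1}(s,a)=\theta_t(s,a)+\lambda_t(s)\,\pi_t(a|s)A_t(s,a),\qquad A_t(s,a):=Q_{t+1}(s,a)-(\pi_tQ_{t+1})(s).
\end{equation}
Here $\lambda_t(s)=\eta_t(s)d_t(s)$, and the learning rate $\eta_t(s)\ge0$ may depend on the state, the history and the current batch. Let $\Lambda_t(s)=\sum_{k<t}\lambda_k(s)$. Let $\Gamma_t=(\pi_{t+1}-\pi_t)Q_{t+1}$ be the gain of the step as the critic sees it. The next lemma does not need the critic to be accurate.

\begin{lemma}\label{lem:actor}
Let $(Q_t)$ be any bounded sequence and fix a state $s$.

1) $\Gamma_t(s)\ge\frac{1}{8|\cA|^2}\min_a|A_t(s,a)|\cdot\|\pi_{t+1}(\cdot|s)-\pi_t(\cdot|s)\|_1\ge0$.

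2) If $\sup_t\lambda_t(s)<\infty$, then $\|\theta_{t+1}(s,\cdot)-\theta_t(s,\cdot)\|^2\le C\,\Gamma_t(s)$ with $C$ independent of $t$.

3) If $\Lambda_t(s)\to\infty$, then $\liminf_tA_t(s,a)\le0$ for every $a$.
\end{lemma}
The proof is in Appendix~\ref{app:actor}. With the exact critic $Q_{t+1}=Q^{\pi_t}$, part 1) and Eq.~\ref{eq:basic} make $V^{\pi_t}$ nondecreasing, and part 3) identifies its limit as $V^*$. This recovers the theorem of \cite{luo2026} for all rates with $\Lambda_t(s)\to\infty$. The main task is to obtain convergence when the critic is learned.

\subsection{Learning Value Function on One Time Scale}
For the batch transitions at $i$, write $\tilde y=\tilde r+\gamma\bar V_t(\tilde s')$ for the backup value and $\tilde\delta=\tilde y-Q_t(i)$ for the TD error. Let $\hat\E_i$ and $\hat\rho_i$ denote the mean and the risk under the empirical law of these transitions. Pairs absent from the batch are not updated.

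\begin{definition}\label{def:score}
Let $Z\subset\mathbb R^k$ be compact and convex. Let $u:\mathbb R\times Z\to\mathbb R$ be Lipschitz, nondecreasing in its first argument, and concave in its second with a bounded measurable supergradient $g$. We call $u$ a \textit{score} for $\rho$ if

1) $u(0,z)\le0\le u(H,z)$ for all $z\in Z$;

2) for every bounded $\tilde x$, the function $m\mapsto\max_{z\in Z}\E[u(\tilde x-m,z)]$ has exactly one zero, and this zero is $\rho(\tilde x)$ whenever $\tilde x\in[0,H]$.
\end{definition}

\begin{proposition}\label{prop:score}
Every shortfall risk has a score, and so does every finite convex combination of OCEs. For $\CVaR_\alpha$ one can take $Z=[0,H]$ and $u(x,z)=z-\frac1\alpha(z-x)_+$.
\end{proposition}
The proof is in Appendix~\ref{app:score}. Given a score, a constant $\omega>0$ and $z_0(i)\in Z$, the critic update is
\begin{equation}\label{eq:score}
\begin{aligned}
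Q_{t+1}(i)&=Q_t(i)+\zeta_tf_t(i)\,\hat\E_i\big[u(\tilde\delta,z_t(i))\big],\\
z_{t+1}(i)&=\mathrm{proj}_Z\Big(z_t(i)+\omega\zeta_tf_t(i)\,\hat\E_i\big[g(\tilde\delta,z_t(i))\big]\Big).
\end{aligned}
\end{equation}

\textbf{Dynamic Expectile.} The set $Z$ is a point, and Eq.~\ref{eq:score} is the expectile critic of \cite{luo2026}.

\textbf{Dynamic CVaR.} Here $g(x,z)=1-\frac1\alpha\mathbb I\{x<z\}$, so $z_t$ tracks a quantile of the TD error. In the variable $q_t=Q_t+z_t$, the update of $Q_t$ is that of \cite{luo2026}. The difference is that $q_t$ also receives the increment $Q_{t+1}-Q_t$ and is kept in $[Q_t,Q_t+H]$. We call this critic \textit{centered}.

\textbf{General Coherent Risk.} When no score is available, we evaluate $\rho$ on the batch:
\begin{equation}\label{eq:plugin}
Q_{t+1}(i)=Q_t(i)+\zeta_tf_t(i)\,\hat\rho_i(\tilde\delta).
\end{equation}

\subsection{Actor-Critic Algorithm}
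One iteration collects data, draws a batch, applies Eq.~\ref{eq:score} or Eq.~\ref{eq:plugin} once, and applies Eq.~\ref{eq:actor} once. It ends with the soft updates
\[
\bar\theta_{t+1}=\tau\theta_{t+1}+(1-\tau)\bar\theta_t,\qquad \bar Q_{t+1}=\tau Q_{t+1}+(1-\tau)\bar Q_t,
\]
where $\tau\in(0,1]$ is fixed. This is the loop of Algorithm~1 in \cite{luo2026}, in tabular form and with a general behavior policy.

\begin{assumption}\label{ass}
The critic rates $\zeta_t>0$ are deterministic, with $\sum_t\zeta_t=\infty$ and $\sum_t\zeta_t^2<\infty$. Moreover, almost surely:
1) every pair $i$ is collected infinitely often and $\liminf_tp_t(i)>0$;
2) $\|p_{t+1}-p_t\|=o(\zeta_t)$;
3) $\Lambda_t(s)\to\infty$ for every $s$;
4) either $\tau=1$ or $\sup_{t,s}\eta_t(s)<\infty$.
\end{assumption}

Here is a standard setting in which the assumption holds. Run one trajectory in a communicating MDP, following $\pi_t$ but choosing a uniform action with a fixed positive probability. Add one transition per iteration, use uniform replay, and take $\zeta_t\propto(t+1)^{-c}$ with $c\in(1/2,1)$ and any constant $\eta>0$. From any history, each pair is collected within $|\cS|$ steps with probability bounded below, which gives 1). Buffer frequencies change by $O(1/t)$, which gives 2). By the martingale strong law, $\Lambda_t(s)$ grows linearly.

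Let $\sigma_t=\sum_{k<t}\zeta_k$ be the critic's clock. The following lemma replaces exact monotone improvement, and it leads to the main result.

\begin{lemma}\label{lem:monotone}
Let Assumption~\ref{ass} hold, and suppose that either

(a) $\rho$ has a score and the critic is Eq.~\ref{eq:score}, with any $\omega>0$ and any batch sizes, or

(b) $\rho$ is coherent, the critic is Eq.~\ref{eq:plugin}, and $N_t\to\infty$.

\noindent Then $(Q_t)$ is bounded, and the following hold almost surely.

1) For every $K$ and $s$, $\ \limsup_{n}\max\{V_n(s)-V_m(s):\ 0\le\sigma_m-\sigma_n\le K\}=0$.

2) For every $\epsilon>0$ there is $K_\epsilon$ such that $\|Q_n-\cR V_n\|\le\epsilon$ whenever $n\ge K_\epsilon$ and $\|V_t-V_n\|\le1/K_\epsilon$ for all $t$ with $|\sigma_t-\sigma_n|\le K_\epsilon$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under the conditions of Lemma~\ref{lem:monotone}, almost surely
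\[
Q_t\to Q^*\qquad\text{and}\qquad V^{\pi_t}\to V^*.
\]
If in addition every state has a unique optimal action, then almost surely
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\ \min_s\Lambda_t(s)\cdot\|V^*-V^{\pi_t}\|\le\frac1{1-\gamma}.
\end{equation}
\end{theorem}

The actor may thus be faster or slower than the critic, may alternate between the two, and may run at unrelated speeds in different states. Condition 3) of Assumption~\ref{ass} is necessary at every state that has a suboptimal action, since otherwise $\theta_t(s,\cdot)$ converges and that action keeps positive probability. For constant $\eta$, Eq.~\ref{eq:rate} is an $O(1/t)$ rate. Its right-hand side does not involve the risk measure or the action gaps.

Appendices~\ref{app:average}--\ref{app:main} contain the proofs. For Lemma~\ref{lem:monotone}, consider limits of the iterates on the critic's clock, and let $\mu$ be the largest speed at which an entry of $Q$ ever falls. The actor only raises $V$, so backup values fall at speed at most $\gamma\mu$. An entry that falls faster than $\gamma\mu$ therefore has increasing TD errors, and the update of $z$ can only raise its drift further. Such an entry must have been falling at least as fast throughout the past, which contradicts boundedness. Hence $\mu=0$. This still allows small losses to accumulate over long periods. For Theorem~\ref{thm:main} we exclude that by comparing $V_t$ with the value of an auxiliary policy. This policy is frozen in the states where some advantage is close to zero, and in the other states the actor's gain dominates the critic's error.

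\subsection{Related Work}
The closest works besides \cite{luo2026} are \cite{laroche2021} and \cite{zhang2022}. Both are risk-neutral.

\cite{laroche2021} study Eq.~\ref{eq:actor} with exact values, extending \cite{agarwal2021}. They identify the condition $\Lambda_t(s)\to\infty$ and obtain an asymptotic rate of order $1/\Lambda_t$ with a gap-dependent constant. They leave a proof with a learned critic for future work. Lemma~\ref{lem:actor} is a version of the arguments in these two papers and of the improvement bound of \cite{liu2024}, stated so that it applies to an arbitrary critic.

\cite{zhang2022} prove optimality with an Expected SARSA critic, using a decaying regularizer and three time scales. \cite{kumar2024} and \cite{hamza2026} obtain finite-sample bounds for risk-neutral methods on a single time scale, with the actor rate tied to the critic rate. These analyses use the linear policy evaluation equation. Our guarantees are asymptotic and do not replace their bounds. The idea that the Bellman residual becomes asymptotically one-signed comes from the analysis of optimistic policy iteration by \cite{tsitsiklis2002}, and our passage to limit paths follows the ODE method~\citep{borkar2023}.

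Among value-based methods for dynamic risk, \cite{shen2014} apply a utility to the TD error in Q-learning, which is the update in Eq.~\ref{eq:score} without $z$. \cite{jiang2018} learn quantiles and values together in finite-horizon problems. \cite{huang2021} treat CVaR and OCEs in discounted problems with an inner optimization loop. Risk evaluated on small samples, as in Eq.~\ref{eq:plugin}, is used by \cite{kose2021} and \cite{ruszczynski2026}.

\section{Stability of the Uncentered CVaR Critic}
In our notation, the CVaR critic of \cite{luo2026} is
\begin{equation}\label{eq:old}
\begin{aligned}
q_{t+1}(i)&=q_t(i)+\zeta^q_tf_t(i)\,\hat\E_i\big[\alpha-\mathbb I\{\tilde y<q_t(i)\}\big],\\
Q_{t+1}(i)&=Q_t(i)+\zeta_tf_t(i)\,\hat\E_i\big[q_t(i)-Q_t(i)-\tfrac1\alpha(q_t(i)-\tilde y)_+\big].
\end{aligned}
\end{equation}
When $q_t$ lies above the backup values, a fall in $V_t$ feeds back into $Q_t$ with factor $\gamma/\alpha$, while $q_t$ can only follow at bounded speed. This factor decides global stability.

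\begin{proposition}\label{prop:threshold}
Let $\rho=\CVaR_\alpha$ and use the critic in Eq.~\ref{eq:old}.

1) Suppose $\gamma<\alpha$, Assumption~\ref{ass} holds, and $\zeta^q_t/\zeta_t$ is any positive constant. Then all conclusions of Theorem~\ref{thm:main} hold.

2) Suppose $\gamma>\alpha$. Take one state and two actions $a_1,a_2$ with any reward laws. Let every batch contain one transition of each action, and let $\tau=1$ and $Q_0=\bar Q_0=0$. For any deterministic rates $\zeta_t,\zeta^q_t\in(0,1]$ with $t\zeta_t\to\infty$, there is an initial $q_0$ such that $Q_t\to-\infty$ on every sample path. If $\Lambda_t\to\infty$, then also $\pi_t(a_2)\to1$, even when $a_2$ is the worse action.
\end{proposition}
The proof is in Appendix~\ref{app:threshold}.

\textbf{Discussion.} Part 2) allows $\zeta_t/\zeta^q_t\to0$, rewards with bounded densities, and a frozen policy. Separating the time scales therefore does not prevent the failure, and the boundedness hypothesis in Proposition~3.5 of \cite{luo2026} cannot be dropped. The bad initial values need not be large. The tabular experiments in that paper use $\alpha=0.1$, $\gamma=0.999$ and $\zeta^q_t=10\zeta_t$. For these values our proof applies with $q_0(a_1)=6$ and $q_0(a_2)=3$, although returns range over $[0,1000]$. Under Assumption~\ref{ass}, the centered critic converges from every initialization.

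\section{Conclusion and Future Work}
The surrogate policy gradient for dynamic risk reaches the optimal value without exact policy evaluation, a small learning rate, or separated time scales. This holds for every law-invariant coherent risk measure with growing batches, and with a single sample per iteration for expectile and, after centering, for CVaR.

\textbf{Limitations and future work.} The results are tabular and require persistent exploration and decreasing critic rates. Eq.~\ref{eq:rate} does not bound the initial transient, and we have not tested the centered critic empirically. The boundary case $\gamma=\alpha$ of Proposition~\ref{prop:threshold} and a last-iterate rate with tied optimal actions are not settled here.

\appendix
\section{Derivations and Proofs}
Throughout, $C$ is a finite constant that does not depend on the iteration and may change between occurrences. We use the fact that softmax is $2$-Lipschitz from the sup-norm to the $1$-norm.

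\subsection{Proof of Lemma~\ref{lem:actor}}\label{app:actor}
We drop the state from the notation. Put $x_a=\pi_t(a)A_t(a)$, $x^*=\max_ax_a$ and $\lambda=\lambda_t$. Since $\sum_ax_a=0$, we have $\|x\|\le\frac12\|x\|_1\le|\cA|x^*$, and
\begin{equation}\label{eq:gain}
\Gamma_t=\frac{\sum_ax_a(e^{\lambda x_a}-1)}{\sum_a\pi_t(a)e^{\lambda x_a}}\ge x^*(1-e^{-\lambda x^*})\ge\tfrac12x^*\min(1,\lambda x^*).
\end{equation}
The first inequality holds because every term of the numerator is nonnegative and the denominator is at most $e^{\lambda x^*}$.

\textbf{First}, $\|\pi_{t+1}-\pi_t\|_1\le2\min(1,\lambda\|x\|)\le2|\cA|\min(1,\lambda x^*)$, and $2|\cA|x^*\ge\|x\|_1\ge\min_a|A_t(a)|$. With Eq.~\ref{eq:gain}, this gives 1).

\textbf{Second}, if $\lambda$ is bounded then so is $\lambda x^*$. Eq.~\ref{eq:gain} then gives $(\lambda x^*)^2\le2\lambda\max(1,\lambda x^*)\Gamma_t\le C\Gamma_t$, and 2) follows.

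\textbf{Third}, suppose that $A_t(b)\ge c>0$ for all large $t$, and consider only such $t$. Let $|A_t|\le M$, put $\epsilon=c/(2M|\cA|)<1$, and define $I_t=\{a:\pi_t(a)>\epsilon\pi_t(b)\}$, which contains $b$. If $a\notin I_t$, then $\pi_t(a)A_t(a)\le\pi_t(b)A_t(b)$, so $\pi_t(a)/\pi_t(b)$ does not increase at this step. Hence the sets $I_t$ shrink and eventually equal a fixed set $I$. From then on $\Phi_t=\sum_{a\in I}\log(\pi_t(a)/\pi_t(b))$ satisfies
\[
\Phi_{t+1}-\Phi_t=\lambda_t\Big(-\sum_{a\notin I}\pi_t(a)A_t(a)-|I|\,\pi_t(b)A_t(b)\Big)\le-\frac c2\lambda_t\pi_t(b).
\]
Each term of $\Phi_t$ exceeds $\log\epsilon$, so $\sum_t\lambda_t\pi_t(b)<\infty$. Since $\Phi_t$ is nonincreasing, each term is also bounded above, so $\inf_t\pi_t(b)>0$. Thus $\sum_t\lambda_t<\infty$, which proves 3). \qed

\subsection{Proof of Proposition~\ref{prop:score}}\label{app:score}
For a shortfall risk, take its defining function $u$ and let $Z$ be a point. For $\rho=\sum_{j=1}^kw_j\mathrm{OCE}_{\varphi_j}$ with positive weights summing to one, take
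\[
u(x,z)=\sum_jw_j\big(z_j+\varphi_j(x-z_j)\big),\qquad Z=\{z\in[-H,H]^k:u(H,z)\ge0\}.
\]
The function $u$ is jointly concave, Lipschitz and nondecreasing in $x$. A bounded supergradient is $g_j=w_j(1-\varphi_j'(x-z_j))$, where $\varphi_j'$ is the right derivative. The set $Z$ is compact and convex and contains $(H,\dots,H)$. Since $u(x,z)\le x$, condition 1) of Definition~\ref{def:score} holds.

The function $G(m)=\max_{z\in Z}\E[u(\tilde x-m,z)]$ is concave, nonincreasing and at most $\E[\tilde x]-m$. Taking $z=(H,\dots,H)$ shows that $G(m)\ge H$ when $\tilde x-m\ge H$. Hence $G$ has exactly one zero.

Now let $\tilde x\in[0,H]$ and $\tilde x_0=\tilde x-\rho(\tilde x)\in[-H,H]$. The concave map $z_j\mapsto z_j+\varphi_j(x-z_j)$ is maximal at $z_j=x$. Therefore $\max_{z\in\mathbb R^k}\E[u(\tilde x_0,z)]=\rho(\tilde x_0)=0$ is attained at some $z^*\in[-H,H]^k$. We have $u(H,z^*)\ge\E[u(\tilde x_0,z^*)]=0$, so $z^*\in Z$ and $G(\rho(\tilde x))=0$. For CVaR, $u(H,z)=z$ on $[-H,H]$, so $Z=[0,H]$. \qed

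\subsection{Averaged Dynamics}\label{app:average}
From here through Appendix~\ref{app:main} we treat three cases together: (a) and (b) of Lemma~\ref{lem:monotone}, and (c), the setting of Proposition~\ref{prop:threshold} part 1).

In case (a), let $\rho_u(\tilde x)$ be the zero in Definition~\ref{def:score}. The function defining it is nonincreasing in $m$ and monotone in $\tilde x$, so $\rho_u$ is a risk measure. The operators $\cR$ built from $\rho$ and $\rho_u$ agree on $[0,H]^{\cS}$, so they have the same $V^\pi,Q^\pi,V^*,Q^*$. We may therefore assume $\rho=\rho_u$.

\textbf{First}, we show that the iterates are bounded. Up to any fixed time $t_0$ they have a deterministic bound.

In case (a), let $L$ be the Lipschitz constant of $u$, and choose $t_0$ so that $L\zeta_t\le1$ for $t\ge t_0$. Let $B\ge H^2$ bound $\|Q_t\|$ and $\|\bar Q_t\|$ up to $t_0$. While this bound holds, $\tilde y\in[-\gamma B,1+\gamma B]$. The map $x\mapsto x+\zeta_tf_t(i)\hat\E_i[u(\tilde y-x,z)]$ is nondecreasing. It is at most $B$ at $x=B$ because $\tilde y-B\le0$, and at least $-B$ at $x=-B$ because $\tilde y+B\ge H$. So the bound persists. In case (b), once $\zeta_t\le1$, the same bound persists because $Q_{t+1}(i)$ is a convex combination of $Q_t(i)$ and $\hat\rho_i(\tilde y)$.

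In case (c), choose $t_0$ so that $\zeta_t,\zeta_t^q\le1$ for $t\ge t_0$. Let $B_0\ge2H$ bound $\|Q_t\|,\|\bar Q_t\|,\|q_t\|$ up to $t_0$, and take $B\ge B_0$ with $(\alpha-\gamma)B\ge(1-\alpha)B_0$. Suppose all entries of $Q_t,\bar Q_t,q_t$ lie in $[-B,B_0]$. Then $-B+1\le-\gamma B\le\tilde y\le B_0-1$. An entry of $q_t$ moves by at most $1$. It rises only if some backup value is at least as large, and falls only if some backup value is smaller, so it stays in $[-B,B_0]$. An entry of $Q_t$ moves toward an average of values $\min\{q,(y-(1-\alpha)q)/\alpha\}$, which lie in $[-B,B_0]$ by the choice of $B$. So this interval is invariant.

\textbf{Second}, we put the cases in a common form. In case (a), let $U(y,x,z)=u(y-x,z)$. In case (c), let $U(y,x,z)=z-x-\frac1\alpha(z-y)_+$, $z_t=q_t$, $Z=[-B,B]$ and $\omega=\alpha\zeta^q_t/\zeta_t$. In both cases define
\[
h_i(V,x,z)=\E_{P_i}\big[U(\tilde r+\gamma V(\tilde s'),x,z)\big],\qquad \hat h_{t,i}(z)=f_t(i)\,\hat\E_i\big[U(\tilde y,Q_t(i),z)\big].
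\]
In case (b), let $Z$ be a point, $\omega=1$, $h_i=(\cR V)(i)-x$ and $\hat h_{t,i}=f_t(i)\hat\rho_i(\tilde\delta)$.

In all cases $Q_{t+1}(i)-Q_t(i)=\zeta_t\hat h_{t,i}(z_t(i))$, and $z_t(i)$ takes a projected supergradient step of size $\omega\zeta_t$ on the concave function $\hat h_{t,i}$. Both increments are at most $C\zeta_t$ in size. For every $w\in Z$, nonexpansiveness of the projection and concavity give
\begin{equation}\label{eq:step}
|z_{t+1}(i)-w|^2-|z_t(i)-w|^2\le2\omega\big[Q_{t+1}(i)-Q_t(i)-\zeta_t\hat h_{t,i}(w)\big]+C\zeta_t^2,
\end{equation}
where $|\cdot|$ is the Euclidean norm.

The function $h_i$ is Lipschitz. Put $\beta=\gamma$ in cases (a) and (b), and $\beta=\gamma/\alpha$ in case (c), so that $0<\beta<1$. The definitions give, for $c\ge0$ and $\|V\|\le B$,
\begin{align}
V'\ge V-c\ \text{ and }\ x'\le x-\beta c\quad&\Longrightarrow\quad h_i(V',x',z)\ge h_i(V,x,z),\label{eq:compare}\\
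\max_{z\in Z}h_i(V,x,z)=0\quad&\Longrightarrow\quad x=(\cR V)(i).\label{eq:root}
\end{align}
For Eq.~\ref{eq:root} in case (c), note that $Z$ contains the range of $\tilde r+\gamma V(\tilde s')$ and hence its quantiles.

\textbf{Third}, we show that almost surely, uniformly in $z\in Z$,
\begin{equation}\label{eq:bias}
\E[\hat h_{t,i}(z)|\cF_t]-p_t(i)\,h_i(\bar V_t,Q_t(i),z)\to0.
\end{equation}
The successive transitions collected at $i$ are i.i.d. So almost surely their empirical law $\hat P_{t,i}$ converges weakly to $P_i$ and is carried by the support of $P_i$. In cases (a) and (c), the conditional expectation is $p_t(i)$ times an integral against $\hat P_{t,i}$. The integrands are uniformly bounded and uniformly Lipschitz, which gives Eq.~\ref{eq:bias}.

For case (b) we use the representation theorem of \cite{kusuoka2001}, whose Fatou hypothesis is automatic by \cite{jouini2006}. It states that for every law-invariant coherent $\rho$ there is a set $\mathcal M$ of probability measures on $[0,1]$ such that
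\[
\rho(\tilde x)=\inf_{\nu\in\mathcal M}\int_{[0,1]}\CVaR_\alpha[\tilde x]\,\nu(d\alpha),
\]
where $\CVaR_0$ is the essential infimum and $\CVaR_1$ is the mean. Suppose that $\tilde x_n\to\tilde x$ in law and that each $\tilde x_n$ takes values in the compact support of $\tilde x$. Then $\CVaR_\alpha[\tilde x_n]\to\CVaR_\alpha[\tilde x]$ for $\alpha>0$ by weak convergence, and for $\alpha=0$ by weak convergence together with the support condition. These functions of $\alpha$ are monotone and their limit is continuous on $[0,1]$. The convergence is therefore uniform, and $\rho(\tilde x_n)\to\rho(\tilde x)$.

Now estimate $(\cR V)(i)$ by applying $\rho$ to $n$ independent draws from $\hat P_{t,i}$. Let $\epsilon_t(n)$ be the expectation, given $\cF_t$, of the largest error over $\|V\|\le B$. As $t,n\to\infty$, the empirical law of the draws tends weakly to $P_i$ in probability, so the error at each $V$ tends to zero in probability. The error is bounded and $2$-Lipschitz in $V$, so $\epsilon_t(n)\to0$. Splitting on whether $N_tf_t(i)\ge\sqrt{N_t}$ bounds the difference in Eq.~\ref{eq:bias} by $C/\sqrt{N_t}+\sup_{n\ge\sqrt{N_t}}\epsilon_t(n)$, which tends to zero.

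\textbf{Fourth}, we control the target parameters. Fix $K$. In the rest of this subsection, sums run over $n\le t<m$. The symbol $o(1)$ denotes a term that tends to zero as $n\to\infty$, uniformly over $m$ with $0\le\sigma_m-\sigma_n\le K$. We claim that
\begin{equation}\label{eq:lag}
\sum\zeta_t\|\bar V_t-V_t\|=o(1).
\end{equation}
This is trivial for $\tau=1$, so let $\tau<1$. Since $Q_{t+1}-Q_t\to0$, we have $\bar Q_t-Q_t\to0$. Next,
\begin{equation}\label{eq:Vstep}
V_{t+1}-V_t=\Gamma_t+\pi_t(Q_{t+1}-Q_t),
\end{equation}
so $\sum\Gamma_t(s)\le2B+CK$. The actor rates are bounded, and Lemma~\ref{lem:actor} part 2) gives $\sum\|\theta_{t+1}-\theta_t\|^2\le C$, with $C$ depending on $K$ and the sample path. The lag $e_t=\|\bar\theta_t-\theta_t\|$ obeys $e_{t+1}\le(1-\tau)e_t+\|\theta_{t+1}-\theta_t\|$. It is therefore bounded, and by convexity
\[
e_{t+1}^2\le(1-\tau)e_t^2+\|\theta_{t+1}-\theta_t\|^2/\tau .
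\]
Summing gives $\sum e_t^2\le C$, so $\sum\zeta_te_t\le C(\sum_{t\ge n}\zeta_t^2)^{1/2}=o(1)$. Eq.~\ref{eq:lag} follows from $\|\bar V_t-V_t\|\le\|\bar Q_t-Q_t\|+2Be_t$.

\textbf{Finally}, define the drift $D_t(i)=p_t(i)h_i(V_t,Q_t(i),z_t(i))$. Consider the series $\sum_{t\ge0}\zeta_t(\hat h_{t,i}(z)-\E[\hat h_{t,i}(z)|\cF_t])$, where $z$ is either $z_t(i)$ or a fixed $w$ in a countable dense subset of $Z$. These are $L^2$-bounded martingales, so they converge almost surely. The same holds after inserting the $\cF_t$-measurable weights $\pi_t(a|s)$. Combining this with Eqs.~\ref{eq:step}, \ref{eq:bias}, \ref{eq:lag}, \ref{eq:Vstep} and $\Gamma_t\ge0$, we obtain almost surely, for all $K$ and all such $w$,
\begin{align}
Q_m(i)-Q_n(i)&=\sum\zeta_tD_t(i)+o(1),\label{eq:A1}\\
V_m(s)-V_n(s)&\ge\sum\zeta_t\min_iD_t(i)+o(1),\label{eq:A2}\\
\frac{|z_m(i)-w|^2-|z_n(i)-w|^2}{2\omega}&\le Q_m(i)-Q_n(i)-\sum\zeta_tp_t(i)h_i(V_t,Q_t(i),w)+o(1).\label{eq:A3}
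\end{align}
We now fix a sample path on which these relations and Assumption~\ref{ass} hold. The remaining arguments are deterministic.

\subsection{Proof of Lemma~\ref{lem:monotone}}\label{app:monotone}
Boundedness was shown above. Given $n_k\to\infty$ and $\ell\in\mathbb R$, let $t_k(\ell)=\max\{t:\sigma_t\le\sigma_{n_k}+\ell\}$, which is defined for large $k$. Along a subsequence, the following limits exist.
\begin{itemize}
\item $Q_{t_k(\ell)}$ and $z_{t_k(\ell)}$ converge locally uniformly to bounded Lipschitz functions $\mathsf Q(\ell)$ and $\mathsf z(\ell)$, by the Arzel\`a--Ascoli theorem.
\item $p_{t_k(\ell)}$ converges to a positive vector $p$ that does not depend on $\ell$, by conditions 1) and 2) of Assumption~\ref{ass}.
\item $V_{t_k(\ell)}$ converges pointwise, by Helly's theorem, since $V_t+C\sigma_t$ is nondecreasing by Eq.~\ref{eq:Vstep}. Let $\mathsf V$ be the right-continuous version of the limit. It differs from the limit at countably many points at most, and it jumps only upward.
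\end{itemize}
Put $\mathsf D_i(\ell)=p_ih_i(\mathsf V(\ell),\mathsf Q_i(\ell),\mathsf z_i(\ell))$. Dominated convergence in Eqs.~\ref{eq:A1}--\ref{eq:A3} gives, for all $\ell_1<\ell_2$ and, by continuity, all $w\in Z$,
\begin{align}
\mathsf Q_i(\ell_2)-\mathsf Q_i(\ell_1)&=\int_{\ell_1}^{\ell_2}\mathsf D_i\,d\ell,\qquad\quad \mathsf V(\ell_2)-\mathsf V(\ell_1)\ge\int_{\ell_1}^{\ell_2}\min_i\mathsf D_i\,d\ell,\label{eq:L1}\\
\frac{|\mathsf z_i(\ell_2)-w|^2-|\mathsf z_i(\ell_1)-w|^2}{2\omega}&\le\mathsf Q_i(\ell_2)-\mathsf Q_i(\ell_1)-p_i\int_{\ell_1}^{\ell_2}h_i(\mathsf V,\mathsf Q_i,w)\,d\ell.\label{eq:L2}
\end{align}

\begin{lemma}\label{lem:limit}
Every such limit path has $\mathsf D\ge0$. Hence $\mathsf Q$ and $\mathsf V$ are nondecreasing. Moreover, $\mathsf Q(\pm\infty)=\cR\,\mathsf V(\pm\infty)$.
\end{lemma}
\begin{proof}
The right derivative of $\mathsf Q_i$ at $\ell$ is $\mathsf D_i(\ell)$, and its left derivative is $\mathsf D_i(\ell-)$. Since $\mathsf V$ jumps only upward, Eq.~\ref{eq:compare} with $c=0$ gives $\mathsf D_i(\ell-)\le\mathsf D_i(\ell)$.

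Let $\mu=\sup_{i,\ell}(-\mathsf D_i(\ell))$, which is finite, and suppose $\mu>0$. As $\beta<1$, there are $i$ and $\ell_0$ with $\mathsf D_i(\ell_0)<-\beta\mu$. Put $F(\ell)=\mathsf Q_i(\ell)+\beta\mu\ell$ and choose $\ell_2>\ell_0$ with $F(\ell_2)<F(\ell_0)$. Since $F(\ell)\to-\infty$ as $\ell\to-\infty$, the maximum of $F$ on $(-\infty,\ell_2]$ is attained at some $\ell_1<\ell_2$, and $F(\ell_1)>F(\ell_2)$. The left derivative of $F$ at $\ell_1$ is nonnegative, so $\mathsf D_i(\ell_1)\ge-\beta\mu$.

For $\ell\in[\ell_1,\ell_2]$, maximality and Eq.~\ref{eq:L1} give
\[
\mathsf Q_i(\ell)\le\mathsf Q_i(\ell_1)-\beta\mu(\ell-\ell_1),\qquad \mathsf V(\ell)\ge\mathsf V(\ell_1)-\mu(\ell-\ell_1).
\]
By Eq.~\ref{eq:compare}, $p_ih_i(\mathsf V(\ell),\mathsf Q_i(\ell),\mathsf z_i(\ell_1))\ge\mathsf D_i(\ell_1)\ge-\beta\mu$. Take $w=\mathsf z_i(\ell_1)$ in Eq.~\ref{eq:L2}. Its left side is then nonnegative, so $\mathsf Q_i(\ell_2)-\mathsf Q_i(\ell_1)\ge-\beta\mu(\ell_2-\ell_1)$. This says $F(\ell_2)\ge F(\ell_1)$, a contradiction. Hence $\mathsf D\ge0$, and monotonicity follows from Eq.~\ref{eq:L1}.

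For the last claim, put $G(w)=h_i(\mathsf V(+\infty),\mathsf Q_i(+\infty),w)$. Apply Eqs.~\ref{eq:L1} and \ref{eq:L2} on $[0,T]$, divide by $T$, and let $T\to\infty$. The first gives $\frac1T\int_0^TG(\mathsf z_i(\ell))d\ell\to0$, and the second gives $G(w)\le0$ for all $w$. So $\max_ZG=0$, and Eq.~\ref{eq:root} applies. The intervals $[-T,0]$ handle $-\infty$ in the same way.
\end{proof}

Suppose part 1) of Lemma~\ref{lem:monotone} fails along pairs $(n_k,m_k)$. Take a limit path along a subsequence of $n_k$. By Eq.~\ref{eq:A2}, along this subsequence,
\[
\limsup_k\big(V_{n_k}(s)-V_{m_k}(s)\big)\le\int_0^K\max_i(-\mathsf D_i)_+\,d\ell=0,
\]
a contradiction.

Suppose part 2) fails for some $\epsilon$. Then there are $n_k\ge k$ with $\|Q_{n_k}-\cR V_{n_k}\|>\epsilon$ and with $\|V_t-V_{n_k}\|\le1/k$ whenever $|\sigma_t-\sigma_{n_k}|\le k$. A limit path along a subsequence has constant $\mathsf V=\lim V_{n_k}$. By Lemma~\ref{lem:limit}, $\mathsf Q$ is monotone with both limits equal to $\cR\mathsf V$. So $Q_{n_k}\to\mathsf Q(0)=\cR\mathsf V$, again a contradiction. \qed

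\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Part 1 shows that $V_t$ converges. Part 2 identifies the limit and proves the rate.

\subsubsection{Part 1}
The \textit{fall} of coordinate $s$ over an integer interval $[n,m]$ is $V_n(s)-V_m(s)$. A \textit{descent} is a sequence of intervals $[n_k,m_k]$ with $n_k\to\infty$, over which some fixed coordinate falls by at least a fixed positive amount. A \textit{sub-descent} is a descent whose intervals lie inside those of a subsequence. Its coordinate and amount may be different. Since $V_t$ is bounded, it converges if no descent exists. By Eq.~\ref{eq:Vstep}, the fall in a single step is at most $C\zeta_t$, which tends to zero.

\begin{lemma}\label{lem:local}
For every $\epsilon>0$, every descent has a sub-descent such that $\|V_t-V_{t'}\|\le\epsilon$ and $\|Q_t-\cR V_t\|\le\epsilon$ for all $t,t'$ in any one of its intervals.
\end{lemma}
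\begin{proof}
Put $r=\min(\epsilon,1/K_\epsilon)$. Let $c>0$ be at most $r/(4|\cS|)$ and at most the amount of the descent. Inside each interval, take a shortest subinterval over which some coordinate falls by at least $c$, and delete its last step. For large $k$, some coordinate still falls by at least $c/2$ over what remains, and every fall over a subinterval of it is less than $c$.

Cut the remaining interval into pieces, starting a new piece as soon as $V_t$ is farther than $r/2$ from its value at the start of the current piece. Between two consecutive starts some coordinate rises by more than $r/2$, so $\sum_sV_t(s)$ rises by at least $r/2-|\cS|c\ge r/4$. The number of pieces is therefore bounded independently of $k$. The steps joining the pieces have falls at most $o(1)$, so on one piece the fall is bounded below by a positive constant. After passing to a subsequence to fix the coordinate, these pieces form a sub-descent on which $V_t$ has diameter at most $r$.

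Finally, remove from each interval the times within $\sigma$-distance $K_\epsilon$ of its ends. By Lemma~\ref{lem:monotone} part 1), what remains for large $k$ is still a descent. By part 2), $\|Q_t-\cR V_t\|\le\epsilon$ on it.
\end{proof}

Suppose that a descent exists, and put $\phi_t(s,a)=(\cR V_t)(s,a)-V_t(s)$. Choose a smallest set $J\subset\cS\times\cA$ for which there are a descent and $\kappa>0$ such that $|\phi_t(i)|\ge\kappa$ for all $i\notin J$ throughout its intervals. Such a set exists because $\cS\times\cA$ qualifies. Fix this descent and $\kappa$, and define
\[
E_t=\max\Big\{\|Q_t-\cR V_t\|,\ \max_{i\in J}|\phi_t(i)|\Big\},
\]
where an empty maximum is zero.

\begin{lemma}\label{lem:small}
For every $\epsilon>0$, every sub-descent of the fixed descent has a further sub-descent on which $E_t\le\epsilon$ throughout.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:local} with $\epsilon/4$. Each $\phi_t(i)$ then varies by at most $\epsilon/2$ on each interval. Suppose some $i\in J$ has $|\phi_t(i)|>\epsilon$ somewhere in infinitely many intervals. Then $|\phi_t(i)|\ge\epsilon/2$ throughout those intervals, and $i$ can be removed from $J$, contrary to minimality. It therefore suffices to discard finitely many intervals.
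\end{proof}

Call a state $s$ \textit{frozen} if $(s,a_s)\in J$ for some action $a_s$, which we fix. Let $\hat\pi_t$ play $a_s$ in frozen states and agree with $\pi_t$ elsewhere. Then $\|\hat\pi_t\cR V_t-V_t\|\le E_t$. Eq.~\ref{eq:basic} and the identity $\gamma H+1=H$ give
\begin{equation}\label{eq:hybrid}
\|V^{\hat\pi_t}-V_t\|\le HE_t,\qquad \|Q^{\hat\pi_t}-Q_{t+1}\|\le HE_t+C\zeta_t .
\end{equation}
Put $\chi=\kappa/(16|\cA|^2)$. By Lemma~\ref{lem:small}, there is a sub-descent $[n_k,m_k]$ on which $E_t\le\min(\kappa/4,\chi/(2H))$. Let $s_0$ be its coordinate and $c_0>0$ its amount.

Let $k$ be large, let $t\in[n_k,m_k]$, and let $s$ be a state that is not frozen. For every $a$ we have $|A_t(s,a)-\phi_t(s,a)|\le E_t+C\zeta_t$, so $|A_t(s,a)|\ge\kappa/2$. By Lemma~\ref{lem:actor} part 1) and Eq.~\ref{eq:hybrid},
\[
\big((\hat\pi_{t+1}-\hat\pi_t)Q^{\hat\pi_t}\big)(s)\ge\big(\chi-\|Q^{\hat\pi_t}-Q_{t+1}\|\big)\,\|\pi_{t+1}(\cdot|s)-\pi_t(\cdot|s)\|_1\ge0.
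\]
In frozen states the left side is zero. By Eq.~\ref{eq:basic}, $V^{\hat\pi_t}$ is therefore nondecreasing on $[n_k,m_k]$.

Now take $\epsilon=c_0/(4H)$. By Lemma~\ref{lem:small}, no sub-descent has $E_t>\epsilon$ throughout. So for large $k$ there are a first time $n_k'$ and a last time $m_k'$ in $[n_k,m_k]$ with $E_t\le\epsilon$. For the same reason, and because single steps are negligible, the falls of coordinate $s_0$ over $[n_k,n_k']$ and $[m_k',m_k]$ are at most $o(1)$. By Eq.~\ref{eq:hybrid} and the monotonicity of $V^{\hat\pi_t}$, its fall over $[n_k',m_k']$ is at most $2H\epsilon=c_0/2$. Adding the three falls gives $c_0\le c_0/2+o(1)$, a contradiction. Hence $V_t$ converges to some $V^\infty$.

\subsubsection{Part 2}
By Lemma~\ref{lem:monotone} part 2), $Q_t\to Q^\infty:=\cR V^\infty$. Thus $A_t(s,a)\to Q^\infty(s,a)-V^\infty(s)$, and this limit is nonpositive by Lemma~\ref{lem:actor} part 3). On the other hand, $V_t(s)\le\max_aQ_t(s,a)$. Therefore $V^\infty(s)=\max_a(\cR V^\infty)(s,a)$, so $V^\infty=V^*$ and $Q^\infty=Q^*$. Since $\pi_tQ^*-V_t\to0$, Eq.~\ref{eq:basic} gives
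\begin{equation}\label{eq:final}
\|V^*-V^{\pi_t}\|\le H\|V^*-\pi_tQ^*\|\to0.
\end{equation}

For the rate we may assume $|\cA|\ge2$. Fix a state with unique optimal action $a^*$, and drop the state from the notation. Put
\[
G_t=\sum_{b\ne a^*}\big(V^*-Q^*(b)\big)\frac{\pi_t(b)}{\pi_t(a^*)}\ \ge\ V^*-\pi_tQ^*>0.
\]
We have $\pi_t(a^*)\to1$ and $A_t(b)\to Q^*(b)-V^*<0$ for $b\ne a^*$. So $\theta_t(b)$ is eventually nonincreasing, and
\[
\pi_t(a^*)A_t(a^*)=-\sum_{b\ne a^*}\pi_t(b)A_t(b)=(1+o(1))G_t.
\]
It follows that
\[
\frac1{G_{t+1}}\ge\frac{\exp\big((1+o(1))\lambda_tG_t\big)}{G_t}\ge\frac1{G_t}+(1+o(1))\lambda_t .
\]
Summing gives $\limsup_t\Lambda_tG_t\le1$ in every state. Eq.~\ref{eq:rate} now follows from Eq.~\ref{eq:final}. \qed

\subsection{Proof of Proposition~\ref{prop:threshold}}\label{app:threshold}
Part 1) is case (c) of Appendices~\ref{app:average}--\ref{app:main}.

For part 2), we have $f_t=1/2$, so the effective rates are $b_t=\zeta_t/2$ and $b_t^q=\zeta_t^q/2$. Put
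\[
\nu=\frac\gamma\alpha-1>0,\qquad M_t=\prod_{k<t}(1+\nu b_k),\qquad \Sigma=\sum_{t\ge0}\frac{b_t^q}{M_{t+1}}.
\]
Since $tb_t\to\infty$, $M_t$ grows faster than every power of $t$, and $\Sigma<\infty$. Choose
\begin{equation}\label{eq:init}
q_0(a_2)>\frac{1+\Sigma}{1-\alpha},\qquad q_0(a_1)\ge q_0(a_2)+\frac2{1-\alpha}.
\end{equation}
Define $W_t=(1-\alpha)q_t(a_2)-(\gamma-\alpha)Q_t(a_2)-1$ and $\Delta_t=Q_t(a_2)-Q_t(a_1)$. Then $W_0>\Sigma$. We show by induction that
\[
\frac{W_t}{M_t}\ge W_0-\sum_{k<t}\frac{b_k^q}{M_{k+1}},\qquad Q_t(a_2)\le0,\qquad\Delta_t\ge0,\qquad q_t(a_1)-q_t(a_2)\ge\frac2{1-\alpha}.
\]
These statements hold at $t=0$. If they hold at $t$, then $W_t>0$ and
\[
(1-\alpha)\big(q_t(a_2)-\gamma Q_t(a_2)\big)=W_t+1-\alpha(1-\gamma)Q_t(a_2)>1.
\]
Both backup values are thus at most $1+\gamma Q_t(a_2)<q_t(a_2)<q_t(a_1)$. Both quantile estimates therefore decrease by $(1-\alpha)b_t^q$. Writing $r_a$ for the sampled reward of action $a$,
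\[
Q_{t+1}(a)=(1-b_t)Q_t(a)+\frac{b_t}\alpha\big(r_a+\gamma\bar V_t-(1-\alpha)q_t(a)\big).
\]
Using $r_a\in[0,1]$ and $\bar V_t\le Q_t(a_2)$, we get
\[
Q_{t+1}(a_2)\le Q_t(a_2)-\frac{b_tW_t}\alpha,\qquad W_{t+1}\ge(1+\nu b_t)W_t-b_t^q,\qquad \Delta_{t+1}\ge(1-b_t)\Delta_t+b_t.
\]
This closes the induction.

Since $W_t\ge W_0-\Sigma>0$ and $\sum_tb_t=\infty$, we have $Q_t(a_1)\le Q_t(a_2)\to-\infty$. Also $\Delta_t\ge b_0$ for $t\ge1$. By Eq.~\ref{eq:actor}, the log-odds of $a_2$ increase by $2\lambda_t\pi_t(a_1)\pi_t(a_2)\Delta_{t+1}$ at step $t$. If they stayed bounded, $\pi_t(a_1)\pi_t(a_2)$ would be bounded below, which would force $\sum_t\lambda_t<\infty$. So $\Lambda_t\to\infty$ implies $\pi_t(a_2)\to1$.

When $\zeta_t^q=10\zeta_t$, the sum $\Sigma$ telescopes to $10/\nu$. For $\alpha=0.1$ and $\gamma=0.999$ this is less than $1.12$, and $q_0(a_1)=6$, $q_0(a_2)=3$ satisfy Eq.~\ref{eq:init}. \qed

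\end{document}
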